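\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}_\pi}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\Cov}{\operatorname{Cov}_\pi}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert_2}

\title{An elementary proof of the discrepancy estimate for\\
variance bounding Markov chain quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick and Rudolf proved that every reversible, variance bounding Markov chain
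can be driven by a deterministic sequence so that the star-discrepancy of the
sample is almost of order $n^{-1/2}$. Their argument rests on a Hoeffding
inequality for Markov chains. We give a short, self-contained proof which uses
neither a concentration inequality nor an estimate of an operator norm.
The driver points are selected one at a time so that a certain potential stays
bounded. The potential is built from the recursion $v\mapsto\max\{1,wPv\}$,
which is controlled by one application of the Poincar\'e inequality.
The resulting bound is slightly smaller than the original one, and the argument
also covers non-reversible chains.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo approximates a distribution $\pi$ by the empirical
distribution of a trajectory, each step of which is computed from the current
state and a random point of $[0,1]^s$. In Markov chain quasi-Monte Carlo these
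points are replaced by a deterministic \emph{driver sequence}, see Owen and
Tribble \cite{OT05}. Consistency on continuous state spaces was shown by Chen,
Dick and Owen \cite{CDO11}. For uniformly ergodic chains, Dick, Rudolf and Zhu
\cite{DRZ16} proved that some driver sequence almost attains the rate
$n^{-1/2}$. Dick and Rudolf \cite{DR14} obtained this rate for the variance
bounding chains of Roberts and Rosenthal \cite{RR08}, a class which includes
some periodic chains.

The proof in \cite{DR14} is a union bound over finitely many test sets. Its
difficulty lies in the Hoeffding inequality of Le\'on and Perron \cite{LP04},
which is quoted in Miasojedow's version for general state spaces \cite{Mi14},
see also \cite{FJS21}. The shortest proof we know of such an inequality with
adequate constants is due to Kachaiev \cite{Ka26}, who works with an absolute
spectral gap. There the moment generating function is bounded by a product of
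operator norms, and each norm is estimated by means of a rank-one resolvent
criterion, a convexity argument and Hoeffding's lemma. Other approaches are due
to Rao \cite{Rao19}, Huang and Li \cite{HL24} and Zhu \cite{Zh26}. The last two
need only a weaker notion of gap, but the constants in all three are too large
to give the estimate of \cite{DR14}.

In this note we prove that estimate directly. The tools are the Cauchy--Schwarz
inequality, the bound $e^{-t}\ge 1-t$ and monotone convergence.

\subsection{Main results}

Let $K$ be a transition kernel on $G\subseteq\mathbb{R}^d$ with update function
$\varphi$, and let $\nu$ be an initial distribution with generator function
$\psi$. A driver sequence $u_0,\dots,u_{n-1}\in[0,1]^s$ produces the sample
$S_n=(x_1,\dots,x_n)$ through
\begin{equation}\label{eq:sample}
 x_1=\psi(u_0),\qquad x_{k+1}=\varphi(x_k;u_k),\quad k\ge1.
\end{equation}
Its star-discrepancy with respect to a family $\mathscr{A}$ of Borel subsets of
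$G$ is
\[
 D^*_{\mathscr{A},\pi}(S_n)=\sup_{A\in\mathscr{A}}\abs{\widehat\pi_n(A)-\pi(A)},
 \qquad\text{where}\quad \widehat\pi_n(A)=\frac1n\sum_{i=1}^n 1_A(x_i).
\]
The following is the main theorem of \cite[Section~4.2]{DR14}. All notions in
it are recalled below.

\begin{theorem}[Dick and Rudolf]\label{thm:DR}
Let $K$ be reversible with respect to $\pi$ and variance bounding, with
$\Lambda_0<1$ as in Definition~\ref{def:vb}, and let
$\frac{d\nu}{d\pi}\in L_2(\pi)$. Let $\Gamma_\delta$ be a $\delta$-cover of
$\mathscr{A}$ with respect to $\pi$. Then for every choice of $\varphi$ and
$\psi$ and every $n\ge1$ some driver sequence yields
\begin{equation}\label{eq:DR}
 D^*_{\mathscr{A},\pi}(S_n)\le
 \sqrt{\frac{1+\Lambda_0}{1-\Lambda_0}}\cdot
 \frac{\sqrt{2\log\big(|\Gamma_\delta|^2\norm{\frac{d\nu}{d\pi}}\big)}}{\sqrt n}
 +\delta .
\end{equation}
\end{theorem}

We prove a little more, see Theorem~\ref{thm:main}. The factor $1+\Lambda_0$ can
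be omitted, and for $|\Gamma_\delta|\ge2$ the term $|\Gamma_\delta|^2$ can be
lowered to $3(|\Gamma_\delta|-1)$. Of the chain we only use that it satisfies a
Poincar\'e inequality.

The idea is as follows. A sample does not visit a set too often if, for a
suitable exponential weight $w$, the product $w(x_1)\cdots w(x_n)$ is not too
large. Let $P$ be the Markov operator and suppose that a function $V\ge1$
satisfies $wPV\le V$. Then $w(x_1)\cdots w(x_k)V(x_{k+1})$ dominates the product
of the weights, and it does not increase on average over the next driver point.
The same holds for a sum of such expressions, so at each step some driver point
serves all sets of the cover at once. What has to be shown is that there is such
a $V$ with $\norm{V}\le\sqrt2$. This is Lemma~\ref{lem:V}, the only lemma needed
for the theorem.

Several ingredients have earlier sources. Selecting points one at a time against
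a potential is Raghavan's method of pessimistic estimators \cite{Ra88}. For
independent points, a derandomized construction based on $\delta$-covers was
given by Doerr, Gnewuch and Srivastav \cite{DGS05}. The recursion defining $V$
is the value iteration of optimal stopping theory \cite{Sh78}, and Lyapunov
functions were derived from Poincar\'e inequalities by Cattiaux, Guillin and
Zitt \cite{CGZ13}. The covariance bound \eqref{eq:cov} is a form of Le~Cam's
inequality between total variation distance and Hellinger affinity \cite{LC73}.
Guillin, L\'eonard, Wu and Yao \cite[Section~3]{GLWY09} combined it with the
Poincar\'e inequality to obtain a Hoeffding inequality in continuous time through
the Feynman--Kac semigroup, and this is the closest precursor of our computation.
The contribution here is the $L_2$-bound for the stopping recursion in
Lemma~\ref{lem:V}, which we have not seen elsewhere, and its use in place of the
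Hoeffding inequality.

\subsection{Outline}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:rate} contains
the proof of Theorem~\ref{thm:DR}. In Section~\ref{sec:application} we deduce the
explicit bound of \cite{DR14} for anchored boxes, and
Section~\ref{sec:conclusion} discusses the limits of the method.

\section{Background on Markov chains}\label{sec:background}

Let $\mathcal{B}(G)$ denote the Borel sets of $G$. Throughout, $K$ is a
transition kernel on $(G,\mathcal{B}(G))$ with stationary distribution $\pi$, and
$Pg(x)=\int_G g(y)\,K(x,\rd y)$. We write $\E$, $\Var$ and $\Cov$ for mean,
variance and covariance under $\pi$, and $\norm{\cdot}$ for the norm of
$L_2=L_2(\pi)$. The functions of mean zero form the subspace $L_2^0$. Note that
$P1=1$ and $\E(g-Pg)=0$ for $g\in L_2$. Reversibility of $K$ with respect to
$\pi$ means that $P$ is self-adjoint on $L_2$.

\begin{definition}[Variance bounding]\label{def:vb}
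For reversible $K$ let $\Lambda$ be the supremum of the spectrum of $P$ on
$L_2^0$, and put $\Lambda_0=\max\{0,\Lambda\}$. The kernel is \emph{variance
bounding} if $\Lambda<1$.
\end{definition}

The top of the spectrum of a bounded self-adjoint operator is the supremum of its
quadratic form on the unit sphere. Applying this to $g-\E(g)$, we see that a
variance bounding kernel satisfies the \emph{Poincar\'e inequality}
\begin{equation}\label{eq:poincare}
 \gamma\Var(g)\le\E\big(g\,(g-Pg)\big),\qquad g\in L_2,
\end{equation}
with $\gamma=1-\Lambda_0$. From now on we assume only that \eqref{eq:poincare}
holds for some $\gamma>0$.

\begin{definition}[Update and generator functions]
Let $U$ be uniformly distributed on $[0,1]^s$. A measurable map
$\varphi\colon G\times[0,1]^s\to G$ is an \emph{update function} of $K$ if
$\varphi(x;U)$ has law $K(x,\cdot)$ for every $x\in G$. A measurable map
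$\psi\colon[0,1]^s\to G$ is a \emph{generator function} of $\nu$ if $\psi(U)$ has
law $\nu$.
\end{definition}

Equivalently, for all measurable $\Phi\colon G\to[0,\infty]$ and all $x\in G$,
\begin{equation}\label{eq:update}
 \int_{[0,1]^s}\Phi(\psi(u))\,\rd u=\int_G\Phi\,\rd\nu,
 \qquad
 \int_{[0,1]^s}\Phi(\varphi(x;u))\,\rd u=P\Phi(x).
\end{equation}

\section{Monte Carlo rate of convergence}\label{sec:rate}

\subsection{Tools: delta-cover and Lyapunov function}

As in \cite{HNWW01,DGS05,DR14}, the test sets are approximated from inside and
outside by members of a finite family.

\begin{definition}[$\delta$-cover]
A finite family $\Gamma_\delta\subseteq\mathcal{B}(G)$ containing $\emptyset$ is
a \emph{$\delta$-cover} of $\mathscr{A}$ with respect to $\pi$ if each
$A\in\mathscr{A}$ satisfies $C\subseteq A\subseteq D$ for some
$C,D\in\Gamma_\delta$ with $\pi(D\setminus C)\le\delta$.
\end{definition}

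The next lemma is the one place where the Poincar\'e inequality enters.

\begin{lemma}\label{lem:V}
Assume \eqref{eq:poincare}. For a measurable function $f\colon G\to[0,1]$ and
$c>0$ put
\[
 w=\exp\big(\gamma c\,(f-\E(f)-c/2)\big).
\]
Then there is a measurable function $V\colon G\to[1,\infty]$ with $wPV\le V$ on
$G$ and $\norm{V}\le\sqrt2$.
\end{lemma}

\begin{proof}
Define bounded measurable functions by
\[
 v_0=1,\qquad v_{k+1}=\max\{1,\,wPv_k\}.
\]
By induction $v_k\le v_{k+1}$. By monotone convergence the limit $V=\lim_k v_k$
satisfies $wPV\le V$, and it suffices to show that $\norm{v}\le\sqrt2$ for each
$v=v_k$.

At a point where $v>1$ we have $v\le v_{k+1}=wPv$, and hence
$Pv\ge v/w\ge v(1-\log w)$. Therefore
\[
 (v-1)(v-Pv)\le(v-1)\,v\log w
\]
on all of $G$, both sides being zero where $v=1$. In terms of $g=2v-1$ this reads
\[
 (g-1)(g-Pg)\le(g^2-1)\log w .
\]
Put $r=\norm{g}$ and $\sigma=\Var(g)^{1/2}$, and integrate with respect to $\pi$.
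The left-hand side gives at least $\gamma\sigma^2$, by \eqref{eq:poincare} and
$\E(g-Pg)=0$. Inserting the definition of $w$ and dividing by $\gamma$ we get
\begin{equation}\label{eq:energy}
 \sigma^2\le c\Cov(f,g^2)-\frac{c^2}{2}\,(r^2-1).
\end{equation}
Since $|f-\frac12|\le\frac12$ and $\norm{g\pm r}^2=2r(r\pm\E(g))$, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cov}
 \Cov(f,g^2)=\E\big((f-\tfrac12)(g^2-r^2)\big)
 \le\tfrac12\norm{g-r}\norm{g+r}=r\sigma .
\end{equation}
By \eqref{eq:energy} and \eqref{eq:cov},
\[
 \frac{c^2}{2}\,(r^2-1)\le cr\sigma-\sigma^2\le\frac{c^2r^2}{4},
\]
so that $r^2\le2$. As $1\le v\le g$, we conclude that $\norm{v}\le\sqrt2$.
\end{proof}

\subsection{Discrepancy bound}

We now select the driver points. Each selection uses only that a function on
$[0,1]^s$ whose integral is at most $M$ takes some value which is at most $M$.

\begin{theorem}\label{thm:main}
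Let $K$ have stationary distribution $\pi$ and satisfy \eqref{eq:poincare}, and
let $\frac{d\nu}{d\pi}\in L_2$. Let $\Gamma_\delta$ be a $\delta$-cover of
$\mathscr{A}$ with respect to $\pi$, with $N=|\Gamma_\delta|-1\ge1$. Then for
every update function $\varphi$ of $K$, every generator function $\psi$ of $\nu$
and every $n\ge1$ there are $u_0,\dots,u_{n-1}\in[0,1]^s$ for which the sample
\eqref{eq:sample} satisfies
\begin{equation}\label{eq:main}
 D^*_{\mathscr{A},\pi}(S_n)\le
 \sqrt{\frac{2\log\big(3N\norm{\frac{d\nu}{d\pi}}\big)}{\gamma n}}+\delta .
\end{equation}
\end{theorem}

\begin{proof}
Put $M=3N\norm{\frac{d\nu}{d\pi}}\ge3$ and define $c>0$ by
$\gamma nc^2/2=\log M$. Let $\mathcal{F}$ consist of the functions $1_C$ and
$1-1_C$ with $\emptyset\ne C\in\Gamma_\delta$, so that $|\mathcal{F}|\le2N$. For
$f\in\mathcal{F}$ take $w_f$ and $V_f$ from Lemma~\ref{lem:V}. Once
$x_1,\dots,x_k$ have been chosen, where $k\ge0$, set
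\[
 \Phi_k(x)=\sum_{f\in\mathcal{F}}w_f(x_1)\cdots w_f(x_k)\,V_f(x),\qquad x\in G.
\]
We choose $u_0,u_1,\dots$ in turn so that $\Phi_k(x_{k+1})\le M$ for all $k$.
A suitable $u_0$ exists because, by \eqref{eq:update} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:start}
 \int_{[0,1]^s}\Phi_0(\psi(u))\,\rd u
 =\sum_{f\in\mathcal{F}}\int_G V_f\,\rd\nu
 \le2\sqrt2\,N\norm{\frac{d\nu}{d\pi}}\le M .
\end{equation}
For $k\ge1$ a suitable $u_k$ exists because, by \eqref{eq:update} and
$w_fPV_f\le V_f$,
\begin{equation}\label{eq:step}
 \int_{[0,1]^s}\Phi_k(\varphi(x_k;u))\,\rd u
 =P\Phi_k(x_k)\le\Phi_{k-1}(x_k)\le M .
\end{equation}

Since $V_f\ge1$, it follows that $w_f(x_1)\cdots w_f(x_n)\le\Phi_n(x_{n+1})\le M$
for each $f\in\mathcal{F}$. Taking logarithms and dividing by $\gamma cn$ gives
\[
 \frac1n\sum_{i=1}^nf(x_i)-\E(f)\le\frac c2+\frac{\log M}{\gamma cn}=c .
\]
Thus $\abs{\widehat\pi_n(C)-\pi(C)}\le c$ for all $C\in\Gamma_\delta$, the case
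$C=\emptyset$ being trivial. Finally, let $A\in\mathscr{A}$ and take
$C\subseteq A\subseteq D$ from the $\delta$-cover. Then
\[
 -c-\delta\le\widehat\pi_n(C)-\pi(C)-\delta
 \le\widehat\pi_n(A)-\pi(A)
 \le\widehat\pi_n(D)-\pi(D)+\delta\le c+\delta,
\]
which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DR}]
If $\Gamma_\delta=\{\emptyset\}$, then $\mathscr{A}$ contains no nonempty set and
there is nothing to prove. Otherwise apply Theorem~\ref{thm:main} with
$\gamma=1-\Lambda_0$, and use $3N\le(N+1)^2=|\Gamma_\delta|^2$ and
$1\le1+\Lambda_0$.
\end{proof}

\begin{remark}
It is observed in \cite{DR14} that most driver sequences satisfy a bound of this
type, and the proof above shows this too. Let $0<\eta<1$, define $c$ by
$\gamma nc^2/2=\log(M/\eta)$, and draw the $u_k$ independently and uniformly.
By \eqref{eq:start} and the first inequality in \eqref{eq:step}, the mean of
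$\Phi_n(x_{n+1})$ is at most $M$. With probability at least $1-\eta$ we therefore
have $\Phi_n(x_{n+1})\le M/\eta$, and then
$D^*_{\mathscr{A},\pi}(S_n)\le c+\delta$.
\end{remark}

\section{Application}\label{sec:application}

We specialize to the anchored boxes
\[
 \mathscr{B}=\Big\{G\cap\prod_{j=1}^d(-\infty,z_j)\colon z\in\mathbb{R}^d\Big\}.
\]
In \cite[Section~5.1]{DR14} a cover of $\mathscr{B}$ is derived from an existence
theorem for low-discrepancy point sets. For our purpose the usual grid cover
\cite{HNWW01}, placed at the quantiles of the marginals of $\pi$, is enough.

\begin{lemma}\label{lem:grid}
For every distribution $\pi$ on $G$ and every integer $m\ge1$ there is a
$(d/m)$-cover of $\mathscr{B}$ with at most $2m^d$ nonempty members.
\end{lemma}

\begin{proof}
For $1\le j\le d$ put $t_{j,0}=-\infty$, $t_{j,m}=\infty$ and
\[
 t_{j,k}=\min\big\{t\in\mathbb{R}\colon\pi(\{y\in G\colon y_j\le t\})\ge k/m\big\},
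 \qquad 0<k<m.
\]
Each open slab $\{y\in G\colon t_{j,k-1}<y_j<t_{j,k}\}$ has measure at most $1/m$.
Given $z\in\mathbb{R}^d$, choose $k_j\in\{1,\dots,m\}$ with
$t_{j,k_j-1}<z_j\le t_{j,k_j}$. The box with corner $z$ lies between
\[
 C=\{y\in G\colon y_j\le t_{j,k_j-1}\text{ for all }j\}
 \quad\text{and}\quad
 D=\{y\in G\colon y_j<t_{j,k_j}\text{ for all }j\},
\]
and $D\setminus C$ is contained in the union of $d$ slabs. At most $m^d$ pairs
$(C,D)$ occur. These sets, together with $\emptyset$, form the cover.
\end{proof}

\begin{corollary}
Let $K$, $\nu$, $\varphi$ and $\psi$ be as in Theorem~\ref{thm:main}. For every
$n\ge1$ some driver sequence yields
\[
 D^*_{\mathscr{B},\pi}(S_n)\le
 \frac{\sqrt2\,\big(\log\norm{\frac{d\nu}{d\pi}}+d\log n+\log(6d^d)\big)^{1/2}}
 {\sqrt{\gamma n}}+\frac1n .
\]
\end{corollary}

\begin{proof}
Take $m=dn$ in Lemma~\ref{lem:grid} and apply Theorem~\ref{thm:main} with
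$\delta=1/n$ and $3N\le6(dn)^d$.
\end{proof}

For $\gamma=1-\Lambda_0$ this implies the bound for boxes in
\cite[Section~5.1]{DR14}, which has $3d^2\log(5d)$ in place of $\log(6d^d)$ and
$8n^{-3/4}$ in place of $1/n$, as well as the factor $\sqrt{1+\Lambda_0}$. Here
$G$ may be unbounded and $\pi$ may have atoms.

\section{Concluding remarks}\label{sec:conclusion}

Lemma~\ref{lem:V} does not recover the optimal exponent in the Hoeffding
inequalities of \cite{LP04,FJS21,Ka26}, and the proof shows that
Theorem~\ref{thm:DR} does not depend on it. Reversibility served only to
translate the assumption on the spectrum into \eqref{eq:poincare}. A Hoeffding
inequality under \eqref{eq:poincare} alone is stated in \cite{FJS21}, with a proof
through the numerical radius which is discussed in \cite[Appendix~B]{HL24}.

Dick and Rudolf ask for explicit driver sequences. The condition
$\Phi_k(x_{k+1})\le M$ replaces a search in $[0,1]^{ns}$ by $n$ successive
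searches in $[0,1]^s$. Checking it, however, requires the numbers $\pi(C)$ for
$C\in\Gamma_\delta$ and the functions $V_f$, so it does not settle their question.

\begin{thebibliography}{99}

\bibitem{CGZ13}
P.~Cattiaux, A.~Guillin and P.-A.~Zitt,
Poincar\'e inequalities and hitting times,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49} (2013), 95--118.

\bibitem{CDO11}
S.~Chen, J.~Dick and A.~B.~Owen,
Consistency of Markov chain quasi-Monte Carlo on continuous state spaces,
\emph{Ann. Statist.} \textbf{39} (2011), 673--701.

\bibitem{DR14}
J.~Dick and D.~Rudolf,
Discrepancy estimates for variance bounding Markov chain quasi-Monte Carlo,
\emph{Electron. J. Probab.} \textbf{19} (2014), no.~105; arXiv:1311.1890.

\bibitem{DRZ16}
J.~Dick, D.~Rudolf and H.~Zhu,
Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo,
\emph{Ann. Appl. Probab.} \textbf{26} (2016), 3178--3205.

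\bibitem{DGS05}
B.~Doerr, M.~Gnewuch and A.~Srivastav,
Bounds and constructions for the star-discrepancy via $\delta$-covers,
\emph{J. Complexity} \textbf{21} (2005), 691--709.

\bibitem{FJS21}
J.~Fan, B.~Jiang and Q.~Sun,
Hoeffding's inequality for general Markov chains and its applications to
statistical learning,
\emph{J. Mach. Learn. Res.} \textbf{22} (2021), no.~139, 1--35.

\bibitem{GLWY09}
A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao,
Transportation-information inequalities for Markov processes,
\emph{Probab. Theory Related Fields} \textbf{144} (2009), 669--695;
arXiv:0706.4193.

\bibitem{HNWW01}
S.~Heinrich, E.~Novak, G.~W.~Wasilkowski and H.~Wo\'zniakowski,
The inverse of the star-discrepancy depends linearly on the dimension,
\emph{Acta Arith.} \textbf{96} (2001), 279--302.

\bibitem{HL24}
D.~Huang and X.~Li,
Bernstein-type inequalities for Markov chains and Markov processes: a simple and
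robust proof, arXiv:2408.04930, 2024.

\bibitem{Ka26}
O.~Kachaiev,
A short operator proof of Hoeffding inequalities for Markov chains,
arXiv:2609.23098, 2026.

\bibitem{LC73}
L.~Le~Cam,
Convergence of estimates under dimensionality restrictions,
\emph{Ann. Statist.} \textbf{1} (1973), 38--53.

\bibitem{LP04}
C.~A.~Le\'on and F.~Perron,
Optimal Hoeffding bounds for discrete reversible Markov chains,
\emph{Ann. Appl. Probab.} \textbf{14} (2004), 958--970.

\bibitem{Mi14}
B.~Miasojedow,
Hoeffding's inequalities for geometrically ergodic Markov chains on general state
space, \emph{Statist. Probab. Lett.} \textbf{87} (2014), 115--120.

\bibitem{OT05}
A.~B.~Owen and S.~D.~Tribble,
A quasi-Monte Carlo Metropolis algorithm,
\emph{Proc. Natl. Acad. Sci. USA} \textbf{102} (2005), 8844--8849.

\bibitem{Ra88}
P.~Raghavan,
Probabilistic construction of deterministic algorithms: approximating packing
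integer programs, \emph{J. Comput. System Sci.} \textbf{37} (1988), 130--143.

\bibitem{Rao19}
S.~Rao,
A Hoeffding inequality for Markov chains,
\emph{Electron. Commun. Probab.} \textbf{24} (2019); arXiv:1806.11519.

\bibitem{RR08}
G.~O.~Roberts and J.~S.~Rosenthal,
Variance bounding Markov chains,
\emph{Ann. Appl. Probab.} \textbf{18} (2008), 1201--1214.

\bibitem{Sh78}
A.~N.~Shiryaev, \emph{Optimal Stopping Rules}, Springer, New York, 1978.

\bibitem{Zh26}
J.-X.~Zhu,
Bernstein-type inequalities for Markov processes via resolvent estimates,
arXiv:2611.21444, 2026.

\end{thebibliography}

\end{document}
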